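# Asymptotically nonexpansive mappings on bounded closed convex sets in Banach spaces need not have approximate fixed points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscosity rules for an asymptotically nonexpansive mapping $T$ are often analysed under the hypothesis $T^nx_n-T^{n+1}x_n\to0$. In this paper we show that in a Banach space there may be no sequence with this property. For every $L\ge3$ we construct a closed convex subset of $\mathcal C[0,1]$ of diameter one and an $L$-Lipschitzian self-mapping $T$ such that $T^n$ is nonexpansive for all $n\ge2$ and $\inf_x\|x-Tx\|=1-1/L$. This is the largest value possible for an $L$-Lipschitzian mapping. Consequently, two commuting nonexpansive self-mappings of a bounded closed convex set need not have common approximate fixed points. For every $k>1$, a second construction gives a mapping of such a set that has no approximate fixed points although all its iterates are $k$-Lipschitzian. In the positive direction, if $\operatorname{Lip}(T^n)\le1+\theta_n$ with $\theta_n\ge0$ and $\sum_n\theta_n<1/2$, then an implicit rule produces approximate fixed points on every bounded closed convex set in every Banach space.

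## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space, and let $T:C\to C$. We write $\operatorname{Lip}(T)$ for the least Lipschitz constant of $T$, and
$$\eta(T):=\inf_{x\in C}\|x-Tx\|$$
for its minimal displacement. The mapping *has approximate fixed points* if $\eta(T)=0$. It is *asymptotically nonexpansive* if there are numbers $\theta_n\ge0$ with $\theta_n\to0$ such that
$$\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|,\qquad n\ge1,\quad x,y\in C. \tag{1}$$
It is *uniformly $k$-Lipschitzian* if $\operatorname{Lip}(T^n)\le k$ for all $n\ge1$.

Asymptotically nonexpansive mappings frequently serve as constraints in variational inequalities. In Hilbert spaces, Cai, Shehu and Iyiola [7] treated such a problem by a viscosity implicit rule whose last step is
$$x_{n+1}=P_C[\alpha_nf(x_n)+(I-\alpha_n\rho F)T^ny_n].$$
Here $f$ is a contraction, $F$ is strongly monotone and Lipschitzian, and $y_n$ is an auxiliary iterate. Their theorem requires $\sum_n\|T^{n+1}y_n-T^ny_n\|<\infty$. The article [1], which is our starting point, adds a pseudomonotone variational inequality. It proves strong convergence provided that a common solution exists and
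$$T^nx_n-T^{n+1}x_n\to0. \tag{2}$$

Condition (2) says that the points $T^nx_n$ are approximate fixed points of $T$. For a nonexpansive mapping of a bounded set such points exist in every Banach space, since the solution of $z=\alpha u+(1-\alpha)Tz$ satisfies $\|z-Tz\|\le\alpha\operatorname{diam}C$. Any attempt to derive (2) from (1), boundedness and convexity alone therefore meets the following question.

**Question 1.** Does every asymptotically nonexpansive self-mapping of a bounded closed convex set have approximate fixed points?

The known positive answers use additional geometry. Goebel and Kirk [11] obtained fixed points in uniformly convex spaces. In those spaces Schu [19] generated approximate fixed points by a modified Mann iteration when $\sum_n\theta_n<\infty$. Further existence results are in [15, 23], and Khamsi [13] obtained approximate fixed points in bounded hyperconvex spaces.

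If $T^n$ is nonexpansive for all large $n$, Question 1 is a special case of another old problem, studied in [22].

**Question 2.** Do two commuting nonexpansive self-mappings of a bounded closed convex set have common approximate fixed points?

A recent preprint [18] proves the fixed point property for nonexpansive mappings in reflexive spaces. Together with Bruck's theorem [6], it answers Question 2 positively in those spaces.

Uniformly $k$-Lipschitzian self-mappings of bounded closed convex sets have fixed points when $k$ is close to $1$ and the space has suitable geometry [8, 12]. In Hilbert spaces the exact range is $k<\pi/2$ [24]. Lipschitzian mappings with $\eta(T)>0$ were constructed in [2, 10, 16], but those constructions do not keep the constants of all iterates close to $1$.

**Question 3.** Is there $k>1$ such that, in every Banach space, uniformly $k$-Lipschitzian self-mappings of bounded closed convex sets have approximate fixed points?

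To our knowledge, these questions have not been settled for general Banach spaces. We answer all three in the negative. Theorem 3.4 answers Question 1 with $\theta_1=2$ and $\theta_n=0$ for $n\ge2$, and the square and cube of that mapping answer Question 2. Theorem 3.8 answers Question 3 with a different mapping. Thus the customary assumption $\sum_n\theta_n<\infty$ does not guarantee approximate fixed points on bounded closed convex sets. Theorem 3.10 shows that $\sum_n\theta_n<1/2$ does.

Our norms are defined by recursive optimal transport. Recursions of this kind were used by Bravo and Cominetti [3] to construct extremal nonexpansive mappings, and by van Breugel and Worrell [5] for probabilistic transition systems. A recursion based on independent couplings appears in [9]. The use of transport contraction to study a Markov chain is familiar from [17]. The additional ingredients here are the reduction of loops in Lemma 3.2, the arguments of least rank in Lemmas 3.3 and 3.7, and the maximum principle in Theorem 3.8.

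Section 2 collects the tools and introduces the convex set on which both counterexamples are built. Section 3 proves the three theorems. Section 4 applies them to commuting mappings and to iterative rules.

## 2. Preliminaries

The following estimate is the benchmark for our first example. It is attained asymptotically by a Halpern iteration [4].

**Lemma 2.1** ([10]). *Let $C$ be a nonempty bounded closed convex subset of a Banach space. If $T:C\to C$ is $L$-Lipschitzian with $L\ge1$, then $\eta(T)\le(1-1/L)\operatorname{diam}C$.*

For a set $S$, let $\Delta(S)$ be the convex set of finitely supported probability measures on $S$, and let $e_u$ be the point mass at $u$. We identify a measure with its restriction to its support, so that $\Delta(S)\subset\Delta(S')$ when $S\subset S'$. For a pseudometric $D$ on $S$, put
$$W_D(x,y):=\min_\pi\sum_{u,v}\pi(u,v)D(u,v),\qquad x,y\in\Delta(S),$$
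where $\pi$ ranges over the couplings of $x$ and $y$.

**Lemma 2.2** (Kantorovich–Rubinstein duality, see [21]). *For $x,y\in\Delta(S)$,*
$$W_D(x,y)=\sup_f\sum_u\big(x(u)-y(u)\big)f(u),$$
*where $f$ ranges over the real functions on $S$ that are $1$-Lipschitzian for $D$. In particular, $W_D(x,y)$ is a seminorm of $x-y$.*

Fix a symbol $\dagger$ that is not a measure, and define
$$K_0:=\emptyset,\qquad K_n^+:=K_n\cup\{\dagger\},\qquad K_{n+1}:=\Delta(K_n^+).$$
These sets increase with $n$. Put $K:=\bigcup_nK_n$ and $K^+:=K\cup\{\dagger\}$. Then $K=\Delta(K^+)$, so $K$ is convex.

The *rank* of $x\in K^+$ is the least $n$ with $x\in K_n^+$. Every point in the support of $x\in K$ has smaller rank than $x$. Define
$$T:K\to K,\qquad Tx:=e_x.$$
This mapping is injective and raises the rank by one.

Call a pseudometric $D$ on $K^+$ *admissible* if $D\le1$ and $D(\dagger,x)=1$ for all $x\in K$. Every pseudometric on $K$ bounded by $1$ has a unique admissible extension. For admissible $D$ and $x,y\in K$,
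$$W_D(x,y)\le1,\qquad W_D(x,Ty)=\sum_ux(u)D(u,y),\qquad W_D(Tx,Ty)=D(x,y). \tag{3}$$

**Lemma 2.3.** *Let $D$ be admissible, and suppose that $T$ is Lipschitzian for $W_D$. Then there are a closed convex set $C\subset\mathcal C[0,1]$ of diameter $1$, a Lipschitzian mapping $\widehat T:C\to C$, a $T$-invariant set $K'\subset K$, and a map $\iota:K'\to C$ with dense range, such that*
$$\|\iota x-\iota y\|=W_D(x,y),\qquad \widehat T\iota x=\iota Tx,\qquad x,y\in K'.$$

*Proof.* Let $K'$ be the smallest subset of $K$ that contains $e_\dagger$ and is closed under $T$ and rational convex combinations. It is countable. Equip the linear span of $K'-e_\dagger$ with the seminorm of Lemma 2.2, factor out its kernel, and complete. The resulting Banach space is separable, so it embeds linearly and isometrically in $\mathcal C[0,1]$ by the Banach–Mazur theorem.

Let $\iota x$ be the image of $x-e_\dagger$, and let $C$ be the closure of $\iota K'$. Then $C$ is convex. Its diameter is $1$, because $W_D\le1$ and $W_D(e_\dagger,Te_\dagger)=1$. Since $T$ is Lipschitzian, the formula $\widehat T\iota x=\iota Tx$ is well defined and extends by continuity to $C$. ∎

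It therefore suffices to prove Lipschitz bounds and lower bounds for the displacement in $(K,W_D)$. They pass to $C$ by continuity.

## 3. Main Results

In the two constructions below, $K$ and $T$ are as in Section 2. Only the pseudometric changes.

**Construction 3.1.** Fix $L\ge1$. We define admissible pseudometrics $D_0,D_1,\dots$ and write $W_j:=W_{D_j}$.

*Initialization.* Let $D_0$ be the discrete metric.

*Step 1.* Suppose that $D_0,\dots,D_j$ are defined. A *link* is a quadruple $(a,b,n,p)$ with $a,b\in K$ and integers $n\ge0$ and $0\le p\le j$. It runs from $T^na$ to $T^nb$. It has *level* $n$, *index* $p$ and *length* $W_p(a,b)$. Its *cost* is $L$ times its length if $n=0$, and equals its length if $n\ge1$.

*Step 2.* A *$j$-chain* is a finite, possibly empty, sequence of links of index at most $j$, each starting where the previous one ends. Its length and cost are the corresponding sums over its links. For $x,y\in K$, put
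$$\rho_j(x,y):=\inf(\text{length}),\qquad D_{j+1}(x,y):=\min\{1,\inf(\text{cost})\},$$
where both infima are over the $j$-chains from $x$ to $y$. Extend $D_{j+1}$ admissibly and return to Step 1.

Chains can be reversed and concatenated, so $\rho_j$ and $D_{j+1}$ are pseudometrics. We have $D_1\le D_0$, and every $j$-chain is a $(j+1)$-chain. Hence, on $K$,
$$D_{j+1}\le D_j,\qquad W_{j+1}\le W_j,\qquad \rho_j\le W_j,\qquad \rho_j\le D_{j+1}. \tag{4}$$
Chains with one link give
$$D_{j+1}(x,y)\le LW_j(x,y),\qquad D_{j+1}(T^nx,T^ny)\le W_j(x,y)\quad(n\ge1). \tag{5}$$

Although $\rho_j$ can be smaller than $W_j$, it has the same minimal displacement.

**Lemma 3.2.** *Let $0<\delta\le1$. If $W_j(z,Tz)\ge\delta$ for all $z\in K$, then $\rho_j(z,Tz)\ge\delta$ for all $z\in K$.*

*Proof.* Call a $j$-chain a *loop* if it runs from $z$ to $Tz$ for some $z\in K$. A loop is nonempty, since $z\ne Tz$. Suppose that there is a loop of length less than $\delta$. Among all such loops, choose one for which $(m_j,m_{j-1},\dots,m_0)$ is lexicographically least, where $m_p$ is the number of links of index $p$.

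Write its links as $\ell_i=(a_i,b_i,n_i,p_i)$ for $1\le i\le m$, and extend the sequence by
$$\ell_{i+m}:=(a_i,b_i,n_i+1,p_i),\qquad i\ge1.$$
Any $m$ consecutive links of this sequence form a loop with the same length and the same numbers $m_p$. We may replace the chosen loop by any of these.

*Case 1: $m=1$.* Since $T$ is injective, $b_1=Ta_1$. The length is then $W_{p_1}(a_1,Ta_1)\ge W_j(a_1,Ta_1)\ge\delta$, a contradiction.

*Case 2: $m\ge2$ and $n_i=n_{i+1}$ for some $i$.* Then $b_i=a_{i+1}$. In the loop beginning with $\ell_i$, replace $\ell_i$ and $\ell_{i+1}$ by the single link
$$(a_i,b_{i+1},n_i,\max\{p_i,p_{i+1}\}).$$
By (4) and the triangle inequality, the length does not increase. One of the numbers $m_p$ decreases and the others are unchanged. This contradicts minimality.

*Case 3: $m\ge2$ and consecutive levels always differ.* Since $n_{m+1}=n_1+1$, the levels are not strictly increasing. Since they tend to infinity, there is $i\ge2$ with $n_{i-1}>n_i<n_{i+1}$. The endpoints of $\ell_i$ are also endpoints of its neighbours, so injectivity of $T$ gives $a_i=Tu$ and $b_i=Tv$ for some $u,v\in K$. By (3), the length of $\ell_i$ is $D_{p_i}(u,v)$, and this is less than $1$. Consider the loop beginning with $\ell_i$.

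If $p_i=0$, then $u=v$ and we delete $\ell_i$.

If $p_i\ge1$, then $\rho_{p_i-1}(u,v)\le D_{p_i}(u,v)$ by (4). For any $\varepsilon>0$ there is thus a $(p_i-1)$-chain from $u$ to $v$ of length less than $D_{p_i}(u,v)+\varepsilon$. Raise all its levels by $n_i+1$ and substitute it for $\ell_i$. For small $\varepsilon$, the new loop still has length less than $\delta$.

In both situations $m_{p_i}$ decreases, while $m_p$ is unchanged for $p>p_i$. This again contradicts minimality. ∎

**Lemma 3.3.** *Let $L\ge3$ and $\delta:=1-1/L$. Then $W_j(z,Tz)\ge\delta$ for all $j\ge0$ and $z\in K$.*

*Proof.* No point belongs to its own support, so $W_0(z,Tz)=1$ by (3). Assume the assertion for $j$. Fix $z\in K$, and put
$$t:=\inf_{u\in K}W_j(z,Tu).$$

Consider a $j$-chain from $z$ to some $u\in K$. If all its links have level $0$, its cost is at least $LW_j(z,u)$. Otherwise, the part preceding its first link of positive level joins $z$ to a point of $T(K)$. That part has length at least $t$, and its cost is $L$ times its length. Therefore
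$$D_{j+1}(z,u)\ge\min\Big\{1,\ LW_j(z,u),\ (L-1)t+\max\{t,\rho_j(z,u)\}\Big\}. \tag{6}$$

*Case 1: $t\ge1/L$.* Choose $y$ of least rank in the nonempty set $\{y\in K:W_j(z,y)\le1/L\}$. Every $u$ in the support of $y$ either equals $\dagger$ or satisfies $W_j(z,u)>1/L$. In both situations $D_{j+1}(z,u)=1$, by admissibility or by (6). Thus (3) gives $W_{j+1}(y,Tz)=1$, and
$$W_{j+1}(z,Tz)\ge1-W_j(z,y)\ge\delta.$$

*Case 2: $t<1/L$.* Choose $u\in K$ such that $s:=W_j(z,Tu)<1/L$. Lemma 3.2 and (4) give
$$W_j(z,u)\ge\rho_j(z,u)\ge\rho_j(u,Tu)-\rho_j(z,Tu)\ge\delta-s.$$
In particular, $LW_j(z,u)\ge L-2\ge1$. By (3), (4) and (6),
$$W_{j+1}(z,Tz)\ge D_{j+1}(u,z)-s\ge\min\{1-s,\ \delta+(L-1)t-2s\}.$$
We may choose $u$ so that $s$ is arbitrarily close to $t$. Hence
$$W_{j+1}(z,Tz)\ge\min\{1-t,\ \delta+(L-3)t\}\ge\delta.$$
This finishes the induction. ∎

**Theorem 3.4.** *For every $L\ge3$ there are a closed convex set $C\subset\mathcal C[0,1]$ of diameter $1$ and a mapping $T:C\to C$ such that*
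$$\operatorname{Lip}(T)\le L,\qquad \operatorname{Lip}(T^n)\le1\quad(n\ge2),\qquad \eta(T)=1-\frac1L .$$

*Proof.* The decreasing limit $D:=\lim_jD_j$ is admissible. Since all measures have finite support, $W_j$ converges pointwise to $W:=W_D$. By (3) and (5),
$$W(Tx,Ty)=D(x,y)\le LW(x,y),$$
and, for $n\ge2$,
$$W(T^nx,T^ny)=D(T^{n-1}x,T^{n-1}y)\le W(x,y).$$
Lemma 3.3 gives $W(z,Tz)\ge1-1/L$ for every $z\in K$. Lemma 2.3 transfers these inequalities to a set $C$ of the required kind. The inequality $\eta(T)\le1-1/L$ is Lemma 2.1. ∎

The preceding proof needs a large constant for the first iterate. To keep all constants close to $1$, we use a different pseudometric and a different argument.

**Construction 3.5.** Fix $k\in(1,2]$, and write $k=1+2\theta$, so that $0<\theta\le1/2$.

*Initialization.* Put $\rho(\dagger,\dagger):=0$ and $\rho(\dagger,x)=\rho(x,\dagger):=1$ for $x\in K$.

*Step 1.* Suppose that $\rho$ is defined on $K_n^+$. For $x,y\in K_{n+1}$, put
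$$W(x,y):=W_\rho(x,y),\qquad J(x,y):=\sum_{u,v}x(u)y(v)\rho(u,v),\qquad g(x):=\tfrac12J(x,x).$$

*Step 2.* Put
$$U(x,y):=J(x,y)+\theta g(x)+\theta g(y),\qquad \rho(x,y):=\min\{1,\ kW(x,y),\ U(x,y)\}. \tag{7}$$

These formulas use $\rho$ only on the supports of $x$ and $y$, so they define it by recursion on the rank. In (7), an optimal coupling is charged the factor $k$, while the independent coupling is charged for the spreads $g(x)$ and $g(y)$.

**Lemma 3.6.** *The function $\rho$ is an admissible pseudometric. For $x,y\in K$:*

*(i) $|g(x)-g(y)|\le W(x,y)\le J(x,y)\le W(x,y)+2\min\{g(x),g(y)\}$;*

*(ii) $W(x,y)\le\rho(x,y)\le kW(x,y)$ and $\rho(Tx,Ty)=\rho(x,y)$;*

*(iii) if $\rho(x,y)<1$, then $W(x,y)\le\rho(x,y)-\theta\min\{\rho(x,y),g(x)\}$.*

*Proof.* Suppose that $\rho$ is a pseudometric on $K_n^+$. For fixed $y$, the function $u\mapsto\sum_vy(v)\rho(u,v)$ is $1$-Lipschitzian. By Lemma 2.2, $J$ is therefore $1$-Lipschitzian for $W$ in each variable. This gives the first and last inequalities in (i). The middle one holds because the product measure is a coupling.

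The function $J$ satisfies the triangle inequality, as one sees by averaging over three independent points. Hence, on $K_{n+1}$,
$$U(x,z)\le U(x,y)+U(y,z),\qquad U(x,z)\le(1+\theta)W(x,y)+U(y,z).$$
It follows that $\min\{kW,U\}$ satisfies the triangle inequality. It is symmetric and vanishes on the diagonal. Thus $\rho$ is a pseudometric on $K_{n+1}^+$, and the induction continues.

The inequalities in (ii) follow from (7) and $W\le\min\{1,J\}$. The equality follows from $g(Tx)=0$ and $W(Tx,Ty)=J(Tx,Ty)=\rho(x,y)$.

For (iii), if $\rho=kW$, then $\rho-W=2\theta\rho/k\ge\theta\rho$. If $\rho=U$, then $\rho-W\ge\theta g(x)$. ∎

Each $x\in K$ is a probability measure on points of smaller rank. This defines a Markov chain that moves from $x$ to a point drawn from $x$ and is killed after visiting $\dagger$. For $f:K^+\to\mathbb R$, put
$$Pf(x):=\sum_ux(u)f(u)\quad(x\in K),\qquad Pf(\dagger):=0,\qquad G:=\sum_{n\ge0}P^n.$$
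The series has finitely many nonzero terms at each point, and $G=I+PG=I+GP$. The number $G\mathbf 1_Z(x)$ is the expected number of visits to $Z$, starting from $x$.

**Lemma 3.7.** *Let $0<d\le1/4$ and $0<\gamma\le1$. Suppose that $Z\subset K$ has $\rho$-diameter at most $d$ and that $g\ge\gamma d$ on $Z$. Then $G\mathbf 1_Z\le6/(\theta\gamma)$ on $K^+$.*

*Proof.* Put $v:=G\mathbf 1_Z$ and $V:=6/(\theta\gamma)$. We prove $v(x)\le V$ by induction on the rank of $x$. We have $v(\dagger)=0$, and $v(x)=Pv(x)$ for $x\notin Z$. So it suffices to treat $x\in Z$.

Choose $y$ of least rank with $\rho(x,y)\le2d$. Then $y\in K$, since $2d<1$. Every point of smaller rank than $y$ is at distance greater than $2d$ from $x$, and hence at distance greater than $d$ from each point of $Z$.

Start from $(X_0,Y_0)=(x,y)$, and write $R_n:=\rho(X_n,Y_n)$. As long as $X_n,Y_n\in K$ and $R_n<1$, draw $(X_{n+1},Y_{n+1})$ from an optimal coupling of $X_n$ and $Y_n$. Let $\tau$ be the first time at which this condition fails. Then $\tau\ge1$, and $\tau$ is at most the rank of $x$. At time $\tau$, either $R_\tau=1$ or $X_\tau=Y_\tau=\dagger$.

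For $n<\tau$, the conditional expectation of $R_{n+1}$ is $W(X_n,Y_n)\le R_n$. If, in addition, $n\ge1$ and $X_n\in Z$, then $R_n>d$, because $Y_n$ has smaller rank than $y$. Lemma 3.6(iii) then improves the bound to $R_n-\theta\gamma d$.

Let $N$ be the number of indices $1\le n<\tau$ with $X_n\in Z$. Summing over $n$ yields
$$\mathbb ER_\tau+\theta\gamma d\,\mathbb EN\le R_0\le2d.$$
Thus $\mathbb EN\le2/(\theta\gamma)$ and $\mathbb P(R_\tau=1)\le1/2$. The sequence $(X_n)$ follows the chain $P$, and $X_\tau$ has smaller rank than $x$. The induction hypothesis gives
$$v(x)=1+\mathbb EN+\mathbb Ev(X_\tau)\le1+\frac2{\theta\gamma}+\frac V2\le V.$$
∎

**Theorem 3.8.** *For every $k\in(1,2]$ there are a closed convex set $C\subset\mathcal C[0,1]$ of diameter $1$ and a mapping $T:C\to C$ such that*
$$\|x-y\|\le\|T^nx-T^ny\|=\|Tx-Ty\|\le k\|x-y\|,\qquad n\ge1,\quad x,y\in C,$$
*and $\eta(T)\ge10^{-6}(k-1)^4$.*

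*Proof.* We use Construction 3.5. By (3) and Lemma 3.6(ii), $W(T^nx,T^ny)=\rho(x,y)$ for $n\ge1$, and $W\le\rho\le kW$. In view of Lemma 2.3, it remains to bound $W(x,Tx)$ from below on $K$.

Put $r:=1/8$ and
$$\varphi(x,y):=\max\{r-\rho(x,y),0\},\qquad x,y\in K^+.$$
Let $P_i$ and $G_i$ denote $P$ and $G$ acting on the $i$-th variable. Operators acting on different variables commute. Define
$$F:=G_1\varphi,\qquad h:=\varphi-P_1P_2\varphi.$$
We shall show that $F$ is bounded, whereas a point $x$ of small displacement makes $F(x,x)$ large.

**Step 1.** For $y\in K$, put
$$Z_y:=\{x\in K:\ \rho(x,y)<r\ \text{ and }\ \rho(x,y)<U(x,y)\}.$$
We show that
$$G\mathbf 1_{Z_y}\le V:=288\,\theta^{-3}. \tag{8}$$

We may assume that $Z_y\ne\emptyset$. Let $x\in Z_y$, and write $w:=W(x,y)$ and $m:=\min\{g(x),g(y)\}$. By (7) and Lemma 3.6(i),
$$(1+2\theta)w=\rho(x,y)<U(x,y)\le w+2m+\theta(2m+w).$$
Hence $\theta w<3m$. In particular $g(y)>0$, and
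$$\rho(x,y)<\frac{6g(y)}\theta,\qquad g(y)\le g(x)+w\le\frac{4g(x)}\theta .$$
Thus $Z_y$ has diameter at most $d:=2\min\{r,6g(y)/\theta\}\in(0,1/4]$. On $Z_y$ we have $g\ge\theta g(y)/4\ge\theta^2d/48$. Lemma 3.7 with $\gamma=\theta^2/48$ gives (8).

**Step 2.** Put $B:=3rV/\theta=108\,\theta^{-4}$. We show that, for $x,y\in K^+$,
$$F(x,y)>B\quad\Longrightarrow\quad y\in K\ \text{ and }\ G_1h(x,y)\le0. \tag{9}$$

The chain visits $\dagger$ exactly once, so $F(x,\dagger)=r<B$. Now fix $y\in K$.

If $\rho(x,y)\ge r$, then $\varphi(x,y)=0$ and $h(x,y)\le0$. If $\rho(x,y)<r$, then $x\in K$ and $P_1P_2\varphi(x,y)\ge r-J(x,y)$, so that
$$h(x,y)\le J(x,y)-\rho(x,y).$$
For $x\notin Z_y$ we then have $\rho(x,y)=U(x,y)$, and the right-hand side is at most $-\theta g(y)$. For $x\in Z_y$ it is at most $J(x,y)-W(x,y)\le2g(y)$.

Since $0\le\varphi\le r$, in every case
$$h(x,y)\le g(y)\Big(3\cdot\mathbf 1_{Z_y}(x)-\frac\theta r\varphi(x,y)\Big).$$
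Applying $G_1$ and using (8), we obtain
$$G_1h(x,y)\le g(y)\Big(3V-\frac\theta rF(x,y)\Big).$$
This proves (9).

**Step 3.** We show that $F\le2B$.

Consider the symmetric function
$$\Phi(x,y):=F(x,y)+F(y,x)-\varphi(x,y).$$
Since $F(y,x)\ge\varphi(x,y)$, we have $\Phi\ge F$. Also $\Phi=G_1\varphi+G_2\varphi-\varphi$, and therefore
$$(I-P_2)\Phi=G_1\varphi-P_2(G_1-I)\varphi=G_1(\varphi-P_1P_2\varphi)=G_1h. \tag{10}$$

We prove $\Phi(x,y)\le2B$ by induction on the sum of the ranks of $x$ and $y$. The bound is immediate if $F(x,y)\le B$ and $F(y,x)\le B$, which includes the case $x=y=\dagger$. Otherwise we may assume by symmetry that $F(x,y)>B$. Then $y\in K$, and (9), (10) and the induction hypothesis give
$$\Phi(x,y)\le\sum_vy(v)\Phi(x,v)\le2B.$$

**Step 4.** We deduce the bound for the displacement.

For $n\ge0$, $x\in K^+$ and $y\in K$, we have
$$P_1^n\varphi(x,y)\ge r-\rho(x,T^ny). \tag{11}$$
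This is clear if $n=0$ or $x=\dagger$. If it holds for $n$ and $x\in K$, then (3) and Lemma 3.6(ii) give
$$P_1^{n+1}\varphi(x,y)\ge r-\sum_ux(u)\rho(u,T^ny)=r-W(x,T^{n+1}y)\ge r-\rho(x,T^{n+1}y).$$

Fix $x\in K$, and put $\varepsilon:=\rho(x,Tx)$. Since $T$ preserves $\rho$, we have $\rho(x,T^nx)\le n\varepsilon$. Step 3 and (11) yield
$$2B\ge F(x,x)\ge\sum_{n\ge0}\max\{r-n\varepsilon,0\}.$$
Hence $\varepsilon>0$, and comparison with an integral gives $2B\ge r^2/(2\varepsilon)$. Finally,
$$W(x,Tx)\ge\frac\varepsilon2\ge\frac{r^2}{8B}=\frac{\theta^4}{55296}=\frac{(k-1)^4}{884736}.$$
∎

For the positive result, let $C$ be any nonempty bounded closed convex subset of a Banach space. Let $T:C\to C$ satisfy (1) with
$$\Theta:=\sum_{n\ge1}\theta_n<\frac12. \tag{12}$$

**Algorithm 3.9.** Fix an anchor $u\in C$ and an integer $M\ge2$.

*Step 1.* Put
$$\varepsilon_M:=\frac1M+\sum_{n\ge1}\theta_n\min\Big\{1,\frac nM\Big\},\qquad \alpha:=\frac{\varepsilon_M}M .$$

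*Step 2.* Find $z_M\in C$ such that
$$z_M=\alpha u+(1-\alpha)\frac1M\sum_{n=M+1}^{2M}T^nz_M. \tag{13}$$

Implicit rules with Cesàro means go back to Shimizu and Takahashi [20]. Averaging an orbit under a smallness condition on the Lipschitz constants was used by Kirk [14] for periodic mappings.

**Theorem 3.10.** *Under (12), the point $z_M$ exists and is unique, $\varepsilon_M\to0$, and*
$$\|z_M-Tz_M\|\le\frac{18\,\varepsilon_M}{1-2\Theta}\operatorname{diam}C .$$
*In particular, $\eta(T)=0$.*

*Proof.* Dominated convergence gives $\varepsilon_M\to0$. Put $\Lambda:=\{M+1,\dots,2M\}$. We have $0<\alpha\le1/2$ and $M^{-1}\sum_{n\in\Lambda}\theta_n\le\alpha$. The right-hand side of (13) is therefore a contraction of $C$, with constant at most $1-\alpha^2$. This gives existence and uniqueness.

Write $z:=z_M$ and $d:=\operatorname{diam}C$, and put
$$a_i:=\|z-T^{|i|}z\|\quad(i\in\mathbb Z),\qquad b_i:=\frac1M\sum_{n\in\Lambda}a_{n-i}\quad(i\ge0).$$

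**Step 1.** We show that, for $i\ge1$,
$$a_i\le(1+\theta_i)b_i+2\alpha d,\qquad b_i\le b_0+d\min\{1,i/M\}. \tag{14}$$
For $n\in\Lambda$,
$$\|T^nz-T^iz\|\le(1+\theta_{\min\{n,i\}})a_{n-i}\le(1+\theta_i)a_{n-i}+\theta_nd.$$
Together with (13), this gives the first inequality. The second follows from $b_i\le d$ and $|b_i-b_{i-1}|\le d/M$.

**Step 2.** We show that the numbers $c_i:=a_i-b_i$ satisfy
$$\sum_{m\in\Lambda}\sum_{i=1}^m(c_{i-1}+c_i)=0. \tag{15}$$
Put $A(m):=\sum_{i=1}^m(a_{i-1}+a_i)$ for $m\ge0$, and extend $A$ to an odd function on $\mathbb Z$. Since $a_{-i}=a_i$, we have $A(m)-A(m-1)=a_{m-1}+a_m$ for every integer $m$. Telescoping gives
$$\sum_{i=1}^m(b_{i-1}+b_i)=\frac1M\sum_{n\in\Lambda}\big(A(n)-A(n-m)\big).$$
Sum over $m\in\Lambda$. The terms $A(n-m)$ cancel because $A$ is odd, and what remains is $\sum_{n\in\Lambda}A(n)$. This proves (15).

**Step 3.** We estimate the displacement $a_1$.

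We have $c_0=-b_0$. By (14), $c_i\le\theta_ib_i+2\alpha d$ for $i\ge1$, and these upper bounds are nonnegative. Hence (15) and (14) imply
$$b_0\le2\sum_{i=1}^{2M}(\theta_ib_i+2\alpha d)\le2\Theta b_0+2d\varepsilon_M+8d\varepsilon_M.$$
Thus $b_0\le10d\varepsilon_M/(1-2\Theta)$. Taking $i=1$ in (14), we conclude that
$$a_1\le\frac32\Big(b_0+\frac dM\Big)+d\varepsilon_M\le\frac{18d\varepsilon_M}{1-2\Theta}.$$
∎

**Remark 3.11.** The theorems compare with earlier work as follows.

(i) The convergence theorems of [1, 7] concern Hilbert spaces and assume that a solution exists, so they are not contradicted. Theorem 3.4 shows that their regularity hypotheses cannot be derived from (1), boundedness and convexity alone, whatever iteration is used.

(ii) For $L\ge3$, Theorem 3.4 determines the exact worst case. Requiring every iterate after the first to be nonexpansive gives no improvement on Goebel's bound in Lemma 2.1.

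(iii) The results of [8, 12, 24] give fixed points when $k$ is close to $1$. Theorem 3.8 shows that, without a geometric assumption, even approximate fixed points can be absent for every $k>1$.

(iv) Two questions are not settled here. We do not decide the range $1/2\le\sum_n\theta_n<2$. Nor do we decide whether, for $k$ close to $1$, a counterexample can be both asymptotically nonexpansive and uniformly $k$-Lipschitzian. The mapping of Theorem 3.8 is not asymptotically nonexpansive, since $\operatorname{Lip}(T^n)=\operatorname{Lip}(T)>1$ for all $n$.

## 4. Examples

**Example 4.1 (commuting mappings).** Take $C$ and $T$ from Theorem 3.4, and put $S_1:=T^2$ and $S_2:=T^3$. These mappings are nonexpansive and commute. For every $x\in C$, the distance $\|S_1x-S_2x\|$ is the displacement of $T^2x$ under $T$. Hence
$$\max\{\|x-S_1x\|,\ \|x-S_2x\|\}\ge\frac12\Big(1-\frac1L\Big).$$
This answers Question 2.

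The right-hand side tends to $1/2$ as $L\to\infty$, and that value cannot be exceeded. Indeed, let $S_1,S_2$ be any nonexpansive self-mappings of a closed convex set of diameter $1$. For every $\varepsilon>0$, the nonexpansive mapping $(S_1+S_2)/2$ moves some point $x$ by at most $\varepsilon$. At that point $\|x-S_ix\|\le1/2+\varepsilon$ for $i=1,2$. Thus commutativity does not improve the worst common residual.

**Example 4.2 (rules that use powers).** Take $L=3$ in Theorem 3.4. Then (1) holds with $\theta_1=2$ and $\theta_n=0$ for $n\ge2$. In particular, $\sum_n\theta_n<\infty$, and $\theta_n/\alpha_n\to0$ for every choice of positive step sizes $\alpha_n$. Nevertheless, every sequence in $C$ satisfies
$$\|T^nx_n-T^{n+1}x_n\|\ge\frac23 ,$$
so (2) always fails. Moreover, for $n\ge1$,
$$\frac23\le\|x_n-T^nx_n\|+\|x_{n+1}-T^{n+1}x_{n+1}\|+2\|x_{n+1}-x_n\|.$$
No iteration in $C$ can therefore satisfy both $x_n-T^nx_n\to0$ and $x_{n+1}-x_n\to0$. These two relations are among the hypotheses of [1, Lemma 3.4].

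**Example 4.3 (a smaller first constant).** Let $T$ be a self-mapping of a nonempty bounded closed convex subset $C$ of any Banach space. Suppose that $\operatorname{Lip}(T)\le L$ with $1\le L<3/2$, and that $T^n$ is nonexpansive for $n\ge2$. We may take $\Theta=L-1$, and then $\varepsilon_M=L/M$. Algorithm 3.9 becomes
$$z_M=\frac L{M^2}\,u+\Big(1-\frac L{M^2}\Big)\frac1M\sum_{n=M+1}^{2M}T^nz_M,$$
and Theorem 3.10 gives
$$\|z_M-Tz_M\|\le\frac{18L}{(3-2L)M}\operatorname{diam}C .$$
The Lipschitz estimates in the proof of Theorem 3.4 hold for every $L\ge1$. Hence the mapping produced by Construction 3.1 has minimal displacement $0$ when $L<3/2$, and the largest possible value $1-1/L$ when $L\ge3$.
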